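# A sharp communication threshold for mixed variational inequality problems with separable costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mixed variational inequalities on the unit cube of $\mathbb R^n$. The cost mapping is a public non-negative matrix with zero diagonal and row sums at most one. The mixed term is a sum of privately known univariate functions, strongly convex with modulus $1/(1+\eta)$, where $0\le\eta\le1$. When $n$ and $\eta/\sqrt\varepsilon$ exceed absolute constants, we prove that finding an $\varepsilon$-solution requires $n\eta/\sqrt\varepsilon$ bits of randomized communication in the worst case, up to a polylogarithmic factor. A deterministic algorithm attains this bound up to logarithmic factors and an additive term $O(n^3\log^2(1/\varepsilon))$. For Cournot and Bertrand models with diagonally dominant linear demand and sufficiently many firms, this gives the exact degree of cost concavity beyond which polylogarithmic communication is impossible.

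**Keywords:** Mixed variational inequality, communication complexity, separable function, concave cost

**MSC Classification:** 65K10, 47J20, 68Q11, 91B54

## 1 Introduction

In what follows, $\|\cdot\|$ is the maximum norm, $\operatorname{dist}$ is the Euclidean distance, and $\mathcal N_C(x)$ is the outward normal cone of a convex set $C$ at $x$. The mixed variational inequality problem reads

$$\text{Find } x^*\in C \text{ such that } \langle F(x^*),y-x^*\rangle+g(y)-g(x^*)\ge0\quad\forall y\in C. \tag{MVI}$$

Thang, Le and Thuy [1] study its *monotonic* case, in which $F\ge0$ and $g$ are increasing and $C$ is described by increasing constraints. They reduce it to monotonic optimization [2] and solve it by a branch-reduce-and-bound algorithm, without a complexity estimate. They stress that in oligopoly models with concave costs (see also [3, 4]) $F$ is linear and $g$ is separable, which simplifies the subproblems. We determine how much any method can gain from this structure, measured by the information it must extract from $g$.

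Let $C=[0,1]^n$, $F(x)=Px$ and $g(x)=\sum_j g_j(x_j)$, where for some $\eta\in[0,1]$:

(B1) $P$ is non-negative, has zero diagonal, and has row sums at most $1$;

(B2) each $g_j$ is continuous and strongly convex on $[0,1]$ with modulus $1/(1+\eta)$.

The matrix is public, while $g_j$ is known only to firm $j$. A point $x\in C$ is an *$\varepsilon$-solution* if

$$(Px)_j(y-x_j)+g_j(y)-g_j(x_j)\ge-\varepsilon\qquad\forall y\in[0,1],\ j=1,\dots,n.$$

Put $\Lambda=\eta/\sqrt\varepsilon$. We show that the worst-case number of bits which the firms must exchange lies between

$$\frac{n\Lambda}{(\log\Lambda)^{c}}\qquad\text{and}\qquad O\Big(n\Lambda\log\frac1\varepsilon+n^3\log^2\frac1\varepsilon\Big). \tag{1}$$

Here $c$ is an absolute constant, and the lower bound requires $n$ and $\Lambda$ to exceed absolute constants. If also $\Lambda\ge n^2$, the bounds agree up to logarithms in all three parameters. For fixed $\eta>0$, essentially nothing is better than having every firm publish its whole best-reply curve. The hard instances can be written as monotonic problems in the sense of [1].

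The Bertrand application in [1] assumes $d_j\sigma_j\le1/2$, where $-2d_j$ is the curvature of a quadratic cost and $\sigma_j$ is the own-price effect. For general concave costs with curvature at least $-2d_j$, diagonally dominant demand and no shared constraints, we show that the critical value of $d_j\sigma_j$ is $3/4$.

The case $\eta=0$ is the boundary of the classical diagonal dominance condition [5]. There the best-reply map is nonexpansive, and Chen, Li and Yannakakis [6] showed that few evaluations of such a map suffice. Maps whose Lipschitz constant exceeds one by at most the order of the accuracy are treated in [7], while general Lipschitz maps need exponentially many evaluations [8].

Communication lower bounds for equilibria and fixed points appear in [9–13]. The closest to ours is the near-optimal bound of Göös and Rubinstein [12] for bimatrix games. In these works a party privately holds a payoff table or a multivariate map. The computational complexity of explicitly given Cournot and Bertrand networks is studied in [14, 15]. To our knowledge, no communication lower bound polynomial in $1/\varepsilon$ has appeared for a fixed number of firms with public linear interaction and private univariate costs.

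Section 2 proves the lower bound and Section 3 the upper bound. Section 4 treats the two equilibrium models.

## 2 Communication complexity approach

We begin with the model and with the result on which the reduction rests.

**Definition 1** *In a* protocol, *the parties share random bits, compute privately without restriction, and write bits on a common board. Its* cost *is the largest number of bits written. It must succeed with probability at least $3/4$ on every input. For* (MVI), *firm $j$ outputs $x_j$ at the end.*

**Definition 2** ([16]) *Consider a search problem on bit strings in which every input has a solution. An input is* critical *if its solution is unique. A* solver *$f$ assigns a solution to every input. Let $\operatorname{bs}(f,z)$ be the largest number of disjoint sets of bits of $z$ such that flipping any one of these sets changes $f(z)$. The* critical block sensitivity *of the problem is $\min_f\max_{z\text{ critical}}\operatorname{bs}(f,z)$.*

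**Proposition 3** (Theorem 1 and Section 2.2, [17]) *Let each input bit be encoded by an element of $\mathbb Z_4$ held by Alice and one held by Bob, the bit being $1$ exactly when their sum is $2$ or $3$. Then every protocol for the search problem costs at least an absolute positive constant times its critical block sensitivity.*

Let $k\ge6$ and $K=2^k$, and choose $\nu$ with $k^2\le2^\nu<2k^2$. The de Bruijn graph has vertices $0,\dots,K-1$ and arcs $e=0,\dots,2K-1$, where $e$ runs from $e^-=\lfloor e/2\rfloor$ to $e^+=e\bmod K$. An input $z$ gives each arc a $\nu$-bit weight $z_e\in\{0,\dots,2^\nu-1\}$. Put

$$\operatorname{div}(v)=z_{2v}+z_{2v+1}-z_v-z_{v+K}.$$

Call $v$ a *defect* if $\operatorname{div}(v)\ne\mathbf 1[v=0]$. A defect exists because the divergences sum to zero. The next lemma adapts the routing argument that [12, Section 3.3] uses on butterfly graphs.

**Lemma 4** *The problem of finding a defect in each of $\kappa$ inputs has critical block sensitivity at least $\kappa K/(4k^3)$.*

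*Proof* Let $w(u,v)$ be the walk from $u$ to $v$ whose $\ell$-th arc, $0\le\ell<k$, has as binary digits the last $k-\ell$ digits of $u$ followed by the first $\ell+1$ digits of $v$. For a permutation $\pi$ of the vertices put $t=\pi^{-1}(0)$. Let $z(\pi)$ count the traversals of each arc by the walks $w(u,\pi(u))$ with $u\ne t$. Its divergence at $v$ is $\mathbf 1[v=0]-\mathbf 1[v=t]$, so $t$ is its only defect.

Call $\pi$ *light* if, for all $e$ and $\ell$, fewer than $k$ of these walks have $e$ as their $\ell$-th arc. Having this arc confines $u$ to a set of size $2^\ell$ and $\pi(u)$ to a set of size $2^{k-\ell-1}$. Hence a uniformly random $\pi$ fails to be light with probability at most

$$2kK\max_\ell\binom{2^\ell}{k}2^{-(\ell+1)k}\le\frac{2k}{k!}\le\frac1{60}.$$

For light $\pi$ all weights are below $k^2$, so $z(\pi)$ is a critical input.

Let $f$ be a solver for one input, extended arbitrarily to larger weights. Choose $u\ne t$ uniformly, and obtain $z'$ from $z(\pi)$ by removing the walk of $u$. Exchanging the values of $\pi$ at $t$ and $u$, together with the roles of $t$ and $u$, preserves both the distribution and $z'$. Thus $f(z')=t$ and $f(z')=u$ are equally likely, and $f(z')\ne t$ with probability at least $1/2$. Conditionally on lightness, the expected number of walks whose removal changes $f$ is therefore at least $(K-1)(1/2-1/60)\ge K/4$.

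For light $\pi$, each walk shares an arc with fewer than $k^3$ walks, itself included. So any family of these walks contains an arc-disjoint subfamily of relative size at least $k^{-3}$. Removing arc-disjoint walks changes disjoint sets of bits. Hence the conditional expectation of $\operatorname{bs}(f,z(\pi))$ is at least $K/(4k^3)$.

For $\kappa$ inputs, draw independent light permutations. When all inputs but the $i$-th are fixed, the $i$-th component of a solver is a solver for one input. Adding the $\kappa$ expectations proves the claim. □

We now turn one input $z$ into a vector field on $Q=[0,K]\times[0,2K]$. Let $\rho$ be the projection of $\mathbb R$ onto $[0,1]$, and set

$$M_{ev}=z_e\big(\mathbf 1[e^-=v]-\mathbf 1[e^+=v]\big),$$

$$\psi(X,Z)=\sum_{e,v}M_{ev}\,\rho(X-v)\rho(Z-e)+\tfrac12\big(1-\rho(X)\big)\rho(Z).$$

Let $D(X,Z)$ be the Euclidean unit vector with polar angle $3\pi/4-2\pi\psi(X,Z)$.

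**Lemma 5** *If $\operatorname{dist}(D(X,Z),\mathcal N_Q(X,Z))<1/\sqrt2$, then $X\in[v,v+1]$ for some defect $v$.*

*Proof* Suppose that $X$ lies in no such interval. In the interior of $Q$ the distance is $1$. On the boundary it suffices to show that $D$ makes an angle of at least $\pi/4$ with every nonzero normal.

On the closed bottom and right sides $\psi=0$, since the rows of $M$ sum to zero. There $D$ has angle $3\pi/4$, and the normals have angles in $[\pi,5\pi/2]$.

On the open left side $0\le\psi\le1/2$. So $D$ has angle in $[-\pi/4,3\pi/4]$, and the normal has angle $\pi$. At the upper left corner $D$ has angle $-\pi/4$, and the normals have angles in $[\pi/2,\pi]$.

On the open top side the normal has angle $\pi/2$, and

$$\psi=\sum_v\operatorname{div}(v)\rho(X-v)+\tfrac12(1-\rho(X)).$$

Let $X\in[v,v+1]$, so that $v$ is not a defect. If $v\ge1$, then $\psi$ is an integer and $D$ has angle $3\pi/4$. If $v=0$, then $\psi=(1+X)/2$ and $D$ has angle in $[-5\pi/4,-\pi/4]$. □

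Next we compute this field with a bounded number of univariate functions. The use of players as gates, and the averaging of shifted samples to overcome rounding, are taken from [18, 19]. What we need in addition is a network that is independent of $K$ and whose range is almost linear in $K$. Let $z$ be encoded as in Proposition 3. Each party then holds, for each arc, a *symbol* in $\{0,\dots,4^\nu-1\}$.

**Lemma 6** *There are absolute constants $m,c_1,\delta_0>0$ and a fixed $m\times m$ matrix $A$ with zero diagonal such that, for every $k\ge6$, the following holds with some $Y\in[K,Kk^{c_1}]$. To the inputs of Alice and Bob one can associate nondecreasing $1$-Lipschitz functions $H_1,\dots,H_m:\mathbb R\to\mathbb R$ with $|H_j(0)|\le Y$ such that:*

(i) *each $H_j$ depends on the input of at most one party, fixed in advance;*

(ii) *if $y\in[-Y,Y]^m$ satisfies*

$$\operatorname{dist}\big((Ay)_j-H_j(y_j),\ \mathcal N_{[-Y,Y]}(y_j)\big)\le\delta_0\qquad\forall j, \tag{2}$$

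*then $K(y_1+Y)/(2Y)\in[v,v+1]$ for some defect $v$.*

*Proof* **Step 1: a program of fixed shape.** Put $R=10^4k^2$. The Lipschitz constants of $\psi$ in $X$ and in $Z$ add up to at most $11k^2$. Hence changing both arguments by at most $1/R$ changes each coordinate of $D$ by less than $0.007$.

A *table* is a function $\mathbb Z\to\mathbb Z$ whose absolute value and total variation are at most $W$, where $W=Kk^{O(1)}$ is chosen large enough and $W>2RK$. Tables are extended by constants outside the range in which they are needed. An *instruction* applies a table to an integer linear combination of earlier values. We construct a program which maps integers $0\le i\le RK$ and $0\le i'\le2RK$ to $\lfloor100D(i/R,i'/R)\rfloor$, and whose length and coefficients do not depend on $k$ or $z$.

For $\xi,\zeta\in[0,1]$ we have, modulo $1$,

$$\psi(v+\xi,e+\zeta)\equiv\xi\sum_{e'<e}M_{e'v}+\zeta\sum_{v'<v}M_{ev'}+\xi\zeta M_{ev}+\tfrac12\big(1-\rho(v+\xi)\big)\rho(e+\zeta). \tag{3}$$

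Public tables of variation $O(RK)$ produce

$$v=\min\{\lfloor i/R\rfloor,K-1\},\qquad e=\min\{\lfloor i'/R\rfloor,2K-1\},$$

the vertices $e^\pm$, and the four arcs $2v,\ 2v+1,\ v,\ v+K$. Further tables produce:

- the two remainders $i-Rv$ and $i'-Re$;
- the ten symbols that the parties hold for $e$ and for these four arcs;
- the eight signs of $v$, $e$, $v-e^-$, $v-e^+$, and of $e'-e$ for the four arcs $e'$.

Only the symbol tables are private. Each depends on one party and has variation $O(Kk^4)$.

By (3), these twenty integers determine $D(i/R,i'/R)$. Each of them has $k^{O(1)}$ possible values. With one table per digit, we make them the digits of a single integer of size $k^{O(1)}$. Two public tables with values in $[-100,100]$ then return the output.

**Step 2: the network.** Let $c_0\ge1$ bound the sum of the absolute coefficients in any instruction. Put

$$Y=10c_0W,\qquad\delta_0=\min\{1/2000,\ 1/(6c_0+3)\}.$$

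Extend each table to $\mathbb R$ so that it is constant within $1/3$ of each integer and affine in between.

Nodes $1$ and $2$ represent the point

$$X=K\rho(u_1/Y+1/2),\qquad Z=2K\rho(u_2/Y+1/2),\qquad\text{where } u_1=y_1/2,\ u_2=y_2/2.$$

Take $100$ copies of the program, indexed by $s=0,\dots,99$. Copy $s$ receives $\operatorname{fl}(RX+s/100)$ and $\operatorname{fl}(RZ+s/100)$. Here $\operatorname{fl}$ is continuous and nondecreasing, and equals the floor at distance at least $1/800$ from $\mathbb Z$. We regard these two inputs as instructions with arguments $u_1$ and $u_2$. Note that $RX$ and $RZ$ are $1$-Lipschitz in these arguments.

Write the function of each instruction in its Jordan decomposition $\tau_+-\tau_-$. The functions $\tau_\pm$ are continuous, nondecreasing, and bounded in absolute value by $2W$. They inherit the Lipschitz bound and the intervals of constancy of the original function.

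Give the instruction two nodes $y_\pm$, with $H_\pm=(\mathrm{id}+\tau_\pm)^{-1}$, and call $y_+-y_-$ its *value*. In both rows of $A$, let $(Ay)_\pm$ be the argument $u$ of the instruction, expressed through earlier values or through $y_1,y_2$. Finally, put $H_1=H_2=0$, and let $((Ay)_1,(Ay)_2)$ be $10^{-4}$ times the sum of the output values of all copies. The matrix $A$ is fixed and has zero diagonal, and the $H_j$ have the stated properties, including (i).

**Step 3: correctness.** Let $y$ satisfy (2). We show by induction that all values are at most $5W$ in absolute value. If this holds for the earlier values, then the argument of an instruction satisfies $|u|\le Y/2$. Since $H_\pm(Y)\ge Y-2W$ and $H_\pm(-Y)\le2W-Y$, condition (2) excludes $|y_\pm|=Y$. Thus $u_\pm:=H_\pm(y_\pm)$ satisfy

$$|u_\pm-u|\le\delta_0,\qquad\big|y_+-y_--\big(\tau_+(u_+)-\tau_-(u_-)\big)\big|\le2\delta_0, \tag{4}$$

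which completes the induction.

Call $s$ *good* if $RX+s/100$ and $RZ+s/100$ are both at distance at least $1/400$ from $\mathbb Z$. At most two indices are not good. In a good copy, (4) shows that the input values are within $2\delta_0$ of the two floors. Inductively, each later $u_\pm$ is within $(2c_0+1)\delta_0\le1/3$ of the correct integer, so each later value is within $2\delta_0$ of the correct one. The output of a good copy, divided by $100$, is therefore within $0.02$ of $D(X,Z)$ in each coordinate.

In any copy, the two output functions are $600$-Lipschitz and bounded by $100$. By (4), the output values are at most $101$ in absolute value. Consequently

$$\big\|((Ay)_1,(Ay)_2)-D(X,Z)\big\|\le0.02+\tfrac{2}{100}\cdot2.01<0.07.$$

Now (2) for $j=1,2$ gives $\operatorname{dist}(D(X,Z),\mathcal N_Q(X,Z))\le0.08\sqrt2$, and Lemma 5 applies. □

We return to (MVI). The *best reply* of firm $j$ is

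$$b_j(s)=\operatorname*{arg\,min}_{y\in[0,1]}\{sy+g_j(y)\}.$$

By (B2) it is $(1+\eta)$-Lipschitz. Write $b(Px)=(b_j((Px)_j))_j$. The solutions of (MVI) are the fixed points of this map, and they exist by Brouwer's theorem. Call $x\in C$ a *$\delta$-fixed point* if $\|x-b(Px)\|\le\delta$. By strong convexity, every $\varepsilon$-solution is a $2\sqrt\varepsilon$-fixed point.

**Theorem 7** *There are absolute constants $n_0,c,\Lambda_0$ with the following property. For all $n\ge n_0$ and $0<\eta\le1$ there is a matrix $P$ satisfying* (B1), *depending only on $n$ and $\eta$, such that under* (B2):

(i) *if $\Lambda=\eta/\delta\ge\Lambda_0$, every protocol for a $\delta$-fixed point costs at least $n\Lambda/(\log\Lambda)^c$;*

(ii) *if $\Lambda=\eta/\sqrt\varepsilon\ge\Lambda_0$, every protocol for an $\varepsilon$-solution costs at least $n\Lambda/(\log\Lambda)^c$.*

*This remains true if each $g_j'$ is required to extend to a function $G_j:\mathbb R\to\mathbb R$ with $|G_j(0)|\le2$ and all difference quotients in $[1/(1+\eta),3/2]$.*

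*Proof* Take $A$ from Lemma 6 and put

$$a_j=\sum_i|A_{ji}|,\qquad a=\max\{1,a_1,\dots,a_m\},\qquad\theta=\frac{\eta}{2a}.$$

A *block* consists of $n_0=2m$ firms $1,\dots,m,1',\dots,m'$. Its only possibly nonzero entries of $P$ are

$$P_{j'j}=1,\qquad P_{jj'}=1-\theta a_j,$$
$$P_{ji'}=\theta\max\{A_{ji},0\},\qquad P_{ji}=\theta\max\{-A_{ji},0\}\qquad(i\ne j).$$

All its row sums equal $1$. Define $G_{j'}(x)=x-1$ and

$$1+2G_j(x)=(1-\theta a_j)(2x-1)+\frac\theta YH_j\big(Y(2x-1)\big).$$

The difference quotients of these functions lie in $[1-\eta/2,3/2]$, and $1-\eta/2\ge1/(1+\eta)$. Also $|G_j(0)|\le2$, because $|H_j(-Y)|\le2Y$.

Let $x$ be a $\delta$-fixed point of the block. Put $\hat x=b(Px)$ and $y_j=Y(2\hat x_j-1)$ for $j=1,\dots,m$. Since $\hat x_{j'}=1-x_j$, we have

$$|2x_j-1-y_j/Y|\le2\delta,\qquad|2x_{j'}-1+y_j/Y|\le4\delta.$$

Hence $2(Px)_j-1$ is within $4\delta$ of $-(1-\theta a_j)y_j/Y-\theta(Ay)_j/Y$. It follows that

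$$\Big|-2\big((Px)_j+G_j(\hat x_j)\big)-\frac\theta Y\big((Ay)_j-H_j(y_j)\big)\Big|\le4\delta.$$

By optimality of $\hat x_j$, the first term belongs to $\mathcal N_{[0,1]}(\hat x_j)=\mathcal N_{[-Y,Y]}(y_j)$. So (2) holds provided that

$$4\delta Kk^{c_1}\le\theta\delta_0. \tag{5}$$

In that case $K\hat x_1\in[v,v+1]$ for a defect $v$, and $K\delta\le1$. Thus $[Kx_1-2,Kx_1+1]$ contains a defect.

Now use $\kappa=\lfloor n/n_0\rfloor$ blocks for $\kappa$ separate inputs. Give the remaining firms zero rows and $G_j(x)=x$. By Lemma 6(i), Alice and Bob can divide the firms between them and simulate any protocol at the same cost. Afterwards they test the at most four candidate vertices of each block, using $O(\kappa k)$ bits in all. By Proposition 3 and Lemma 4, the protocol costs $\Omega(nK/k^3)$ for all large $k$.

Take the largest $k$ satisfying (5). Then $K=\Omega(\Lambda/(\log\Lambda)^{c_1})$ and $k=O(\log\Lambda)$, which proves (i). Taking $\delta=2\sqrt\varepsilon$ and enlarging $c$ and $\Lambda_0$ proves (ii). □

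**Remark 8** (i) The hard instances have a monotonic form. Add a variable $x_0\in[0,n]$ with $F_0=0$, and impose $r(x)\le0\le h(x)$ with $r=h=\sum_{j=0}^nx_j-n$. Add $2\sum_{j=0}^nx_j$ and a large constant to $g$. Then $g$ is increasing and non-negative, the left side of (MVI) is unchanged, and conditions (A1)–(A3) of [1, Theorem 5] hold. A feasible point of the reformulation (MOP) of [1] whose value is within $\varepsilon$ of the target value $V$ yields an $\varepsilon$-solution.

(ii) Suppose that an algorithm learns about $g$ by asking single firms arbitrary questions with $O(\log(1/\varepsilon))$-bit answers. This covers rounded values, derivatives, and global solutions of univariate subproblems. Such an algorithm is a protocol, so Theorem 7 bounds its number of questions from below, with one more logarithmic factor. No choice of branching, reduction or bounding rules avoids this bound. □

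## 3 Interpolate-and-rescale algorithm

In this section $P$ satisfies (B1), $0\le\eta\le1$ and $0<\delta<1/2$. The private functions $b_j:[0,1]\to[0,1]$ are only assumed to be $(1+\eta)$-Lipschitz. We first locate a small box that is almost invariant, and then use the following result inside it.

**Proposition 9** ([6]) *There is a deterministic algorithm which, for any map $T:[0,1]^n\to[0,1]^n$ that is nonexpansive in the maximum norm, finds $x$ with $\|T(x)-x\|\le\delta$ using $O(n^2\log(1/\delta))$ evaluations of $T$.*

The version for contractions gives this statement after multiplying $T$ by $1-\delta/2$.

### 3.1 Rounding operation

Let $L=\lceil12/\delta\rceil$. Let $\bar b_j$ be the piecewise affine function with nodes $i/L$, $0\le i\le L$, and values

$$\bar b_j(i/L)=\frac{1+\eta}{L}\Big\lfloor\frac{L\,b_j(i/L)}{1+\eta}\Big\rfloor.$$

Consecutive floors differ by at most one. Hence $\bar b_j$ is $(1+\eta)$-Lipschitz, takes values in $[0,1]$, and is within $2(1+\eta)/L\le\delta/3$ of $b_j$. Firm $j$ can announce the exact value of $\bar b_j$ at any public point by sending two integers of $O(\log(1/\delta))$ bits.

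### 3.2 Reduction

Let $N=\max\{1,\lceil3\eta/\delta\rceil\}$, and let $\ell_j$ be the piecewise affine interpolant of $\bar b_j$ at the points $i/N$. By Brouwer's theorem there is $\tilde x\in[0,1]^n$ with $\tilde x=\ell(P\tilde x)$. Put

$$B=\{x\in[0,1]^n:\|x-\tilde x\|\le1/N\},\qquad S(x)=\tilde x+\frac{\bar b(Px)-\tilde x}{1+\eta}.$$

The interpolation error may be of order $1/N$, which is much larger than $\delta$ when $\eta$ is small. This error does not enter the next estimate.

**Proposition 10** *The map $S$ is nonexpansive, maps $B$ into $B$, and satisfies $\|S(x)-\bar b(Px)\|\le\delta/3$ on $B$.*

*Proof* Nonexpansiveness follows from (B1). Let $x\in B$, $s=(Px)_j$ and $\tilde s=(P\tilde x)_j$, so that $|s-\tilde s|\le1/N$. Let $I$ be an interpolation interval containing $\tilde s$.

If $s\in I$, then $\bar b_j(s)$ is within $(1+\eta)/N$ of both endpoint values, and hence of their convex combination $\ell_j(\tilde s)$. Otherwise an endpoint $t$ of $I$ lies between $s$ and $\tilde s$. Since $\ell_j(t)=\bar b_j(t)$,

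$$|\bar b_j(s)-\ell_j(\tilde s)|\le(1+\eta)\big(|s-t|+|t-\tilde s|\big)\le(1+\eta)/N.$$

Thus $\|\bar b(Px)-\tilde x\|\le(1+\eta)/N$. As $S(x)$ is a convex combination of points of the cube, we get $S(x)\in B$ and $\|S(x)-\bar b(Px)\|\le\eta/N\le\delta/3$. □

### 3.3 Algorithm

**Algorithm 1**

**Step 1.** Each firm announces $\bar b_j(i/N)$ for $i=0,\dots,N$.

**Step 2.** By a common rule and without communication, the firms select $\tilde x$. Let $\Pi$ be the coordinatewise projection onto $B$.

**Step 3.** They apply Proposition 9 to $S\circ\Pi$ with accuracy $\delta/3$, each firm announcing its value of $\bar b_j$ at every evaluation. If $x'$ is the result, they return $x=\Pi(x')$.

**Theorem 11** *Algorithm 1 makes a $\delta$-fixed point known to all firms at cost*

$$O\Big(\frac{n\eta}\delta\log\frac1\delta+n^3\log^2\frac1\delta\Big).$$

*Under* (B1) *and* (B2), *for $0<\varepsilon<1/2$, an $\varepsilon$-solution can be found deterministically within the upper bound in* (1).

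*Proof* Each firm announces $N+1+O(n^2\log(1/\delta))$ values, which gives the cost. Since $S(x)\in B$, we have $\|S(x)-x\|\le\|S(x)-x'\|\le\delta/3$. Proposition 10 and the rounding error give $\|b(Px)-x\|\le\delta$.

For the second claim take $\delta=\sqrt{\varepsilon/2}$. Firm $j$ outputs $\hat x_j=b_j(s)$, where $s=(Px)_j$. Then $s'=(P\hat x)_j$ satisfies $|s'-s|\le\delta$. By optimality of $b_j(s)$ at $s$, the firm can gain at most

$$(s'-s)\big(b_j(s)-b_j(s')\big)\le2\delta^2=\varepsilon$$

by deviating. □

## 4 Applications

Call a production cost $c_j$ *$d$-concave* if it is increasing and differentiable on the range of possible outputs and the difference quotients of $c_j'$ lie in $[-2d,0]$. The quadratic costs $m_jx-dx^2$ of [1, 3] have this property wherever they are increasing. An *$\varepsilon$-equilibrium* is a strategy profile at which no firm can raise its profit by more than $\varepsilon$. Demand is public, costs are private, and $0<\varepsilon<1/2$. We enlarge the absolute constants $c$ and $\Lambda_0$ where necessary.

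### 4.1 Nash–Cournot equilibrium model

Firm $j$ produces $x_j\in[0,1]$ and sells at the price $\alpha_j-x_j-(Px)_j$. The $\varepsilon$-equilibria are the $\varepsilon$-solutions of (MVI) with

$$g_j(x)=x^2-\alpha_jx+c_j(x). \tag{6}$$

**Corollary 12** *Let $P$ satisfy* (B1), *and let the costs be $d$-concave with $d\le3/4$. Put $\Lambda=\max\{d-1/2,0\}/\sqrt\varepsilon$. Then the upper bound in* (1) *holds for $\varepsilon$-equilibria. If $n\ge n_0$ and $\Lambda\ge\Lambda_0$, the lower bound holds for a demand system depending only on $n$ and $d$.*

*Proof* By (6), $g_j$ is strongly convex with modulus $2-2d$. So (B2) holds with $\eta=\max\{2d-1,0\}/(2-2d)$, which is within constant factors of $\max\{d-1/2,0\}$. Theorem 11 gives the upper bound.

For the functions of Theorem 7, take $\alpha_j=5$ and $c_j'(x)=G_j(x)-2x+5$. This derivative is positive on $[0,1]$, and its difference quotients lie in $[-2d,-1/2]$. □

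The homogeneous model of [1, Section 4.1] with unit slopes has $P_{ji}=1$ for all $i\ne j$. Hard markets also exist arbitrarily close to it.

**Proposition 13** *For every $\omega\in(0,1)$ there is a Cournot demand system with $m+1$ firms, fixed capacities, and $|P_{ji}-1|\le\omega$ for $i\ne j$, in which finding an $\varepsilon$-equilibrium with $\frac12$-concave costs requires $\varepsilon^{-1/2}/(\log(1/\varepsilon))^c$ bits for all sufficiently small $\varepsilon$.*

*Proof* Add to firms $1,\dots,m$ a firm $0$ with capacity $m+2$, and border $A$ with zeros. Put $\theta=\omega/a$, $P_{jj}=0$, and $P_{ji}=1-\theta A_{ji}$ for $i\ne j$. With $H_0=0$, let

$$g_j'(x)=x-(m+1)+\frac\theta2\Big(\frac{H_j(Y(2x-1))}{Y}+\sum_iA_{ji}\Big).$$

The difference quotients lie in $[1,2]$, so (6) defines $\frac12$-concave costs for a large fixed $\alpha_j$.

An $\varepsilon$-equilibrium $x$ is within $\delta=\sqrt{2\varepsilon}$ of the vector $\hat x$ of best replies to it. With $y_j=Y(2\hat x_j-1)$ and $\Delta=\sum_i\hat x_i-(m+1)$,

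$$-(P\hat x)_j-g_j'(\hat x_j)=-\Delta+\frac{\theta}{2Y}\big((Ay)_j-H_j(y_j)\big).$$

The left side is within $2m\delta$ of the normal cone at $\hat x_j$. For $j=0$ it equals $-\Delta$. Now $\hat x_0=0$ forces $\Delta\le-1$, and $\hat x_0=m+2$ forces $\Delta\ge1$. Both are impossible when $2m\delta<1$, so $|\Delta|\le2m\delta$. Thus (2) holds whenever $8mY\delta\le\theta\delta_0$, and we conclude as in Theorem 7 with one block. □

### 4.2 Bertrand equilibrium model

Firm $j$ sets a price $p_j\in[u_j,u_j+1]$, faces the demand

$$q_j=\gamma_j-p_j+(Pp)_j,$$

and earns $f_j=p_jq_j-c_j(q_j)$. This is the demand system of [1, Section 4.2] after dividing the output and profit of firm $j$ by $\sigma_j$. In these units $d$ stands for $d_j\sigma_j$, and (B1) says that the own-price effect is at least the sum of the cross-price effects.

**Theorem 14** *Let $P$ satisfy* (B1), *and let the costs be $d$-concave with $d\le5/6$. Put $\Lambda=\max\{d-3/4,0\}/\sqrt\varepsilon$. Then the upper bound in* (1) *holds for $\varepsilon$-equilibria. If $n\ge n_0$ and $\Lambda\ge\Lambda_0$, the lower bound holds for a demand system depending only on $n$ and $d$.*

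*Proof* Put $x=p-u$ and $\eta=\max\{4d-3,0\}/(2-2d)$. Then $\eta\in[0,1]$, and $\eta$ is within constant factors of $\max\{d-3/4,0\}$. Regard $f_j$ as a function of $x_j$ and $s=(Px)_j$. Its derivative in $x_j$ is $q_j-p_j+c_j'(q_j)$. When $(x_j,s)$ changes by $(\Delta x,\Delta s)$, this derivative changes by

$$(1-\mu)\Delta s-(2-\mu)\Delta x\qquad\text{for some }\mu\in[0,2d]. \tag{7}$$

In particular, the best reply $b_j(s)$ is unique. Between two best replies, optimality makes the product of (7) and $\Delta x$ non-negative. Therefore

$$|\Delta x|\le\frac{|1-\mu|}{2-\mu}|\Delta s|\le(1+\eta)|\Delta s|.$$

Run Algorithm 1 with $\delta=\sqrt{\varepsilon/2}$, and let each firm play its best reply to the result. This changes each $s$ by at most $\delta$. By (7), the derivative of $f_j$ in $x_j$ is $1$-Lipschitz in $s$. So a deviation gains at most $\delta\cdot(1+\eta)\delta\le\varepsilon$, which proves the upper bound.

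For the lower bound, take $P$ and $G_j$ from Theorem 7. Let $u_j=7$ and $\gamma_j=2+7(1-\sum_iP_{ji})$, so that $q_j=2-x_j+s\in[1,3]$. Define

$$J_j=(\mathrm{id}+G_j)^{-1},\qquad c_j'(q)=7-q+J_j(2-q).$$

The difference quotients of $J_j$ are positive and at most $(1+\eta)/(2+\eta)=2d-1\le2/3$. Since $J_j(G_j(0))=0$, we have $|J_j|\le3$ on $[-1,1]$. Hence $c_j'\ge1$ on $[1,3]$, and $c_j$ is $d$-concave.

The derivative of $f_j$ in $x_j$ now equals $J_j(x_j-s)-x_j$. It has the sign of $-(s+G_j(x_j))$, so the best replies are those of Theorem 7. Moreover, $f_j$ is strongly concave in $x_j$ with modulus $1/3$. Every $\varepsilon$-equilibrium is thus a $\sqrt{6\varepsilon}$-fixed point, and Theorem 7(i) applies. □

## 5 Conclusion

For separable problems satisfying (B1) and (B2), with $n\ge n_0$ and $\eta/\sqrt\varepsilon\ge\max\{\Lambda_0,n^2\}$, the communication complexity is $n\eta/\sqrt\varepsilon$ up to logarithmic factors. With diagonally dominant demand and a fixed number $n\ge n_0$ of firms, polylogarithmic communication is possible exactly when $d\le1/2$ in the Cournot model and $d\le3/4$ in the Bertrand model. Values of $d$ beyond the ranges in Section 4 are covered because the class of $d$-concave costs grows with $d$.

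The constants $n_0$ and $c$ are large, the hard matrices are not symmetric, and the hard costs are not quadratic. Algorithm 1 saves communication, and we make no claim about its running time. The least number of firms for which the lower bound holds remains open.
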